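# A Stable Projective Cone Scheduler Is Emulated with Θ(ln ln T) Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert scheduler that keeps its queues short seldom visits the backlogs that would reveal its parameters. We ask how often an observer must mispredict the expert along the trajectory that the expert itself generates. For a projective cone scheduler with $n$ queues and stable, light-tailed i.i.d. arrivals, we show that the optimal number of mistakes in $T$ slots is $\Theta(\ln\ln T)$, almost surely and for almost every expert. The leading coefficient lies between $cn^3/\ln n$ and $n^3$, where $c>0$ is absolute. For two queues sharing a server, it is exactly $12\ln 2/\pi^2\approx0.843$, regardless of the load and the arrival law. We also show that the expert's matrix is determined up to scale with accuracy $(\ln T)^{-n+o(1)}$, unless the capacity region is a simplex. The proofs combine a shape theorem for the set of visited backlogs with metric Diophantine approximation.

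## 1. Introduction

One way to automate a processing system is to watch a competent operator and learn to predict the operator's decisions. Master [1] studied this problem for projective cone scheduling (PCS) [2] and gave an algorithm whose average loss vanishes for every arrival sequence. He suggested using the statistics of the arrivals to sharpen the guarantee, and he noted that recovering the expert's matrix may be ill-posed. A special feature of this problem is that the examples are integer backlogs, and the policy being learned is working to keep them small.

In this paper we determine what this feedback does to learning. We count mistakes, meaning slots in which the predicted configuration differs from the expert's. A stable system first reaches a backlog of size $R$ at a time exponential in $R$. We show that, near any given direction, backlogs appear essentially in order of size. The learner is therefore shown successively better rational approximations to the boundaries of the expert's cones. With two queues, an optimal learner makes asymptotically one mistake per continued fraction digit of a boundary's slope (Theorem 1). With $n$ queues, we find the optimal number of mistakes to within a factor $O(\ln n)$ (Theorem 2) and the exact exponent of the identification error (Theorem 3).

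The loss in [1] is that of online inverse linear optimization [3], for which the optimal regret in Euclidean dimension $d$ is now known to be $\Theta(\sqrt d)$ [4, 5]. Such bounds do not control mistakes, because a mistake near a cone boundary has almost no loss. Kitaoka [6] obtains finitely many mistakes under a uniform margin, which unbounded backlogs do not provide. For i.i.d. contexts, Fatemi et al. [7] prove a minimax mismatch probability of order $d/T$, which sums to order $d\ln T$.

The closest earlier work is that of Maass and Turán [8], who showed that halfspaces on a $d$-dimensional grid of side $R$ take $\Theta(d^2\ln R)$ mistakes against an adversary. Our upper bound uses the same kind of volume argument, with the halving rule [9]. The main contributions here are the lower bound and the exact constant. Neither can use an adversary, since the arrival law is given, the expert is typical, and the queues decide the order of the examples.

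Several other ideas are borrowed. Bayesian mistakes were related to information gain in [10]. The subgradient structure of max-weight dynamics has been used for large deviations [11] and fluctuation bounds [12]. Diagonal flows on lattices are a standard route to higher-dimensional Lévy–Khintchine theorems [13]. Continued fractions appear in Kosoy's polylogarithmic mistake bounds for Sturmian words [14].

Section 2 gives the model and the shape theorem. Section 3 gives the algorithm and the main results. Section 4 works through an example, Section 5 notes two extensions, and Section 6 concludes.

## 2. Projective Cone Scheduling under Stable Load

There are $n\ge2$ queues and a finite set $\mathcal S\subset\mathbb Z_+^n$ of configurations. Starting from a fixed $x_0$,
$$x_{t+1}=x_t-d_t+a_t,\qquad d_t=\min\{s_t,x_t\},\qquad s_t=\mu(x_t;B)=\arg\max_{s\in\mathcal S}\langle s,Bx_t\rangle,$$
with ties broken in a fixed order. The matrix $B$ lies in the open convex cone $\mathcal B$ of symmetric positive-definite matrices with negative off-diagonal entries. This cone has dimension $p=n(n+1)/2$ and differs from the class in [1] by a null set. "Almost every $B$" refers to Lebesgue measure.

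Let $P=\operatorname{conv}\mathcal S$, and let $D$ be the largest entry of any configuration. We make three assumptions throughout.

- **(A1)** Every queue is served by some configuration, and $\mathcal S$ is closed under setting a coordinate to zero.
- **(A2)** The $a_t$ are i.i.d., with a law that does not depend on $B$. Some exponential moment is finite, and each vector in $\{0,\dots,D+1\}^n$ has positive probability.
- **(A3)** The mean arrival vector lies in the interior of $P$.

Independent geometric or Poisson arrivals satisfy (A2). We write $|\cdot|$ for the Euclidean or Frobenius norm. Inside proofs, the constants $c,C>0$ may depend on the system and may change from line to line.

Call $B$ *generic* if $\langle\delta,Bx\rangle\ne0$ for all nonzero $\delta,x\in\mathbb Z^n$. Almost every $B$ is generic. Call an edge of $P$ *outer* if it does not contain the origin. Its *wall* is the set of $x\in\mathbb R_+^n$ for which the whole edge maximizes $\langle\cdot,Bx\rangle$ over $P$. Let $\Delta$ contain one nonzero integer vector for each parallel class of outer edges. Finally, put
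$$q=\begin{cases}p-2&\text{if $P$ is a simplex,}\\ p-1&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $B,B'\in\mathcal B$.*

*(a) Every wall is a cone of dimension $n-1$. Its relative interior lies in $(0,\infty)^n$, and there the maximizing face is exactly the corresponding edge.*

*(b) If $B$ is generic, $x\in\mathbb Z_+^n$ and $s=\mu(x;B)\neq\mu(x;B')$, then some outer edge $[s,s']$ satisfies $\langle s-s',Bx\rangle>0\ge\langle s-s',B'x\rangle$.*

*(c) If $B$ is generic, then $\mathcal N_B=\{E=E^\top:E\delta\in\mathbb RB\delta\text{ for all }\delta\in\Delta\}$ has codimension $q$ in the symmetric matrices.*

*Proof.* (a) Let $u$ lie in the relative interior of the normal cone of an outer edge. By (A1), $u$ and its positive part $u^+$ have the same maximum over $P$, and this maximum is positive. So $u^+$ is a nonzero member of the same normal cone. All entries of $B^{-1}$ are positive, by the Neumann series for $B=cI-(cI-B)$ with $c$ large. Hence the preimage of the normal cone under $B$ meets $(0,\infty)^n$, which gives (a).

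(b) For nonzero $x\ge0$, some coordinate of $Bx$ is positive because $\langle x,Bx\rangle>0$. Thus, for every matrix in $\mathcal B$,
$$\max_{s\in\mathcal S}\langle s,Bx\rangle>0.\tag{1}$$
Move along the segment from $B$ to $B'$ until $s$ first ceases to be the unique maximizer. The maximizing face then contains an edge $[s,s']$, which is outer by (1). The score difference between $s$ and $s'$ is affine along the segment, and (b) follows.

(c) Suppose $E\delta=\kappa_\delta B\delta$ for all $\delta\in\Delta$. Symmetry gives $(\kappa_\delta-\kappa_{\delta'})\langle\delta,B\delta'\rangle=0$, so the $\kappa_\delta$ share a value $\kappa$. Thus $E\in\mathcal N_B$ exactly when $E-\kappa B$ vanishes on $\operatorname{span}\Delta$ for some $\kappa$.

The outer edges connect all nonzero vertices, as one sees by following edges that increase a generic positive linear functional. There is a nonzero vertex on every axis. So $\operatorname{span}\Delta$ has dimension $n-1$ if $P$ is a simplex and $n$ otherwise. Accordingly, $\dim\mathcal N_B$ is $2$ or $1$. ∎

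The next lemma describes the order in which backlogs appear. Let $\tau(z)$ be the first time at which $x_t=z$.

**Lemma 2 (shape theorem).** *Fix $B\in\mathcal B$. There are $c_0>0$ and a continuous function $V$ on $(0,\infty)^n$, homogeneous of degree one with $V(x)\ge c_0|x|$, such that the following holds almost surely. Every $\tau(z)$ is finite, $\ln\tau(z)\ge c_0|z|$ for all but finitely many $z$, and*
$$\frac{\ln\tau(z)}{|z|}\to V(u)\qquad\text{whenever } |z|\to\infty\text{ and }z/|z|\to u\in(0,\infty)^n.$$

*Proof.* **Recurrence.** By (A1), $d_t\in P$. If $d_t(i)<s_t(i)$, then $x_t(i)<D$, and so $(Bx_t)(i)\le D\,B(i,i)$. Therefore
$$\langle d_t,Bx_t\rangle\ge\max_{s\in P}\langle s,Bx_t\rangle-C.\tag{2}$$
If $x_t\ne0$, then by (1) the expert serves some queue $i$ with $(Bx_t)(i)>0$, and such a queue is nonempty. So a run of zero arrivals empties the system. The arrival $d_t+e_i$ moves the state to $x_t+e_i$ and has probability bounded below. Hence the chain is irreducible and aperiodic.

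By (2) and (A3), $\|x\|_B=\langle x,Bx\rangle^{1/2}$ has drift at most $-c$ outside a finite set. Its increments are bounded by $C(1+|a_t|)$. For small $\gamma>0$, the function $e^{\gamma\|x\|_B}$ therefore satisfies a geometric drift condition outside a finite set. It follows that the return time $\sigma$ to $0$ has an exponential moment [15, Ch. 15].

For $z\neq0$, let $e^{-\Phi(z)}$ be the probability that an excursion from $0$ visits $z$. For large $z$,
$$c|z|\le\Phi(z)\le C|z|,\qquad \Phi(z+y)\le\Phi(z)+C|y|\quad(y\in\mathbb Z_+^n),\qquad \mathbb P_0(x_t=z)\le te^{-\Phi(z)}.\tag{3}$$
The upper bounds on $\Phi$ come from the unit upward moves. For the lower bound, take $\epsilon$ small and note that a visit requires $\sigma>\epsilon|z|$ or $\sum_{t<\epsilon|z|}|a_t|\ge|z|$. The last inequality follows by decomposing at the last visit to $0$.

**Block totals nearly determine the endpoint.** Cut a trajectory from $0$ into $N$ blocks. Suppose that block $j$ starts at time $t_j$, has length $Rl_j$ and has total arrivals $Rw_j$, where $R\ge N$, $l_j\le C/N$ and $\sum_j|w_j|\le C$. Extend $\mu$ to $\mathbb R^n$ by the same formula, and define
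$$y_0=0,\qquad y_{j+1}=y_j-l_j\mu(y_j;B)+w_j,\qquad \xi_j=x_{t_j}/R-y_j.$$
For $t$ in block $j$, (2) and $d_t\in P$ give
$$\langle d_t-\mu(y_j;B),\,B(x_t/R-y_j)\rangle\ge-C/R.$$
We also have $|x_t-x_{t_j}|\le CR(l_j+|w_j|)$. Since $\xi_{j+1}=\xi_j-R^{-1}\sum_t(d_t-\mu(y_j;B))$, with the sum over block $j$,
$$\|\xi_{j+1}\|_B^2\le\|\xi_j\|_B^2+Cl_j\,(1/R+l_j+|w_j|).$$
Summing gives $|\xi_N|\le C/\sqrt N$. The point $y_N$ depends only on the pairs $(l_j,w_j)$.

**Existence of $V$.** Fix $u\in(0,\infty)^n$ and put $V(u)=\liminf_{R\to\infty}\Phi(\lfloor Ru\rfloor)/R$. Choose $H$ so that, for large $R$, each of the events $\sigma>HR$ and $\sum_{t<HR}|a_t|>H^2R$ has probability at most $e^{-(V(u)+2)R}$. Fix $\epsilon\in(0,1)$ and a large $N$. Then take a large $R$ with $\Phi(\lfloor Ru\rfloor)\le(V(u)+\epsilon)R$.

For each $t\le HR$, cut $[0,t)$ into $N$ nearly equal blocks. There are only polynomially many choices, in $R$, of $t$ and of block totals whose norms sum to at most $H^2R$. So some choice has probability at least $e^{-(V(u)+2\epsilon)R}$ and is realized by a trajectory ending at $\lfloor Ru\rfloor$.

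Multiply every block length and block total by an integer $L$. Each long block is a concatenation of $L$ independent short ones, so the new totals have probability at least $e^{-(V(u)+2\epsilon)LR}$. The pairs $(l_j,w_j)$ are unchanged at scale $LR$. Applying the previous step at both scales shows that the long trajectory ends within $CLR/\sqrt N$ of $LRu$. By (3), some $z_L$ in this ball satisfies
$$\Phi(z_L)\le(V(u)+2\epsilon)LR+O(\ln L).$$
As $u$ is strictly positive, $z_L\le(1+C/\sqrt N)LRu$ coordinatewise. Given a large $R'$, take the largest $L$ with $(1+C/\sqrt N)LR\le R'$ and move upward from $z_L$. This gives
$$\limsup_{R'\to\infty}\Phi(\lfloor R'u\rfloor)/R'\le V(u)+2\epsilon+C/\sqrt N,$$
where $C$ does not depend on $N$ or $\epsilon$. So the lower limit defining $V$ is a limit, and $V$ is homogeneous.

If $z/|z|\to u$, then eventually $\lfloor(1-\epsilon)|z|u\rfloor\le z\le\lfloor(1+\epsilon)|z|u\rfloor$, and (3) gives $\Phi(z)/|z|\to V(u)$. Since this holds for every such sequence, $V$ is continuous.

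**Hitting times.** The index $G(z)$ of the first excursion that visits $z$ is geometric with mean $e^{\Phi(z)}$. The probabilities that $G(z)e^{-\Phi(z)}\notin[\,|z|^{-n-1},|z|\,]$ are summable over $z$. The Borel–Cantelli lemma and the strong law for excursion lengths give $\ln\tau(z)=\Phi(z)+O(\ln|z|)$ almost surely. ∎

## 3. The Learning Algorithm

A learner knows $\mathcal S$ and the arrival law, and it may randomize. In slot $t$ it sees $x_t$ and all earlier arrivals and decisions. It then predicts $\hat s_t$ and observes $s_t$. Its mistake count is $M_T=\#\{t<T:\hat s_t\ne s_t\}$.

The matrices consistent with the first $t$ decisions form the convex cone
$$\mathcal V_t=\{B'\in\mathcal B:\mu(x_r;B')=s_r\text{ for all }r<t\}.$$
We use the classical majority rule, which needs neither the horizon nor the arrival law.

> **Algorithm 1 (majority rule with a prior $\nu$ on $\mathcal B$).** In slot $t$, predict the configuration $s$ that maximizes $\nu\{B'\in\mathcal V_t:\mu(x_t;B')=s\}$, breaking ties in a fixed order.

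Write $M_T^\nu$ for its mistake count. Let $\nu_0$ be uniform on $\{B\in\mathcal B:\operatorname{tr}B<1\}$, and put $M_T^*=M_T^{\nu_0}$. Decisions are invariant under scaling of $B$, so a statement about mistakes that holds for $\nu_0$-almost every $B$ holds for almost every $B$.

**Lemma 3.** *Fix any learner. For $\nu$-almost every $B$, almost surely on the event $M_T^\nu\to\infty$, we have $\liminf M_T/M_T^\nu\ge1$.*

*Proof.* Draw $B$ from $\nu$, independently of the arrivals and of the learner's random seed. Given the seed and the observations before $s_t$, the law of $B$ is $\nu(\cdot\mid\mathcal V_t)$. So Algorithm 1 has the smallest conditional probability of a mistake in every slot.

Now apply Lévy's extension of the Borel–Cantelli lemmas [16, §12.15] to each learner. It states that the number of adapted events that occur is finite if the sum of their conditional probabilities converges, and is asymptotic to the partial sums otherwise. ∎

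Applying the lemma in both directions lets us change the prior. If $\nu$ is absolutely continuous and $M_T^\nu\to\infty$ almost surely, then
$$M_T^*/M_T^\nu\to1\quad\text{almost surely, for $\nu$-almost every }B.\tag{4}$$

### 3.1. An Exact Rate for Two Queues

**Theorem 1.** *Let $n=2$, and suppose that $P$ has $J\in\{1,2\}$ outer edges. For almost every $B$, almost surely,*
$$\lim_{T\to\infty}\frac{M_T^*}{\ln\ln T}=J\cdot\frac{12\ln2}{\pi^2}.$$
*For each learner, $\liminf M_T/\ln\ln T$ is at least this constant, almost surely for almost every $B$.*

A shared server, $\mathcal S=\{0,e_1,e_2\}$, has $J=1$.

*Proof.* The walls are rays with distinct positive slopes $\alpha_1,\dots,\alpha_J$. The decision at $x$ is determined by the position of $x(2)/x(1)$ among these slopes. The derivative of $B\mapsto(\alpha_j)_j$ has kernel $\mathcal N_B$, and here $q=J$. By Lemma 1(c), this map is a submersion at every generic $B$.

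The generic matrices are therefore covered by countably many open sets, each carrying a prior $\nu$ that is equivalent to Lebesgue measure there and makes the slopes independent and uniform on disjoint intervals. By (4), it suffices to find the limit for such a prior.

The posterior of each slope is uniform on an interval. A backlog whose slope falls inside the interval cuts it in two, and the algorithm bets on the longer piece. Other backlogs almost surely cause no mistakes. We may thus treat one slope $\alpha=[k_0;k_1,k_2,\dots]$ at a time.

Let $v_i$ be the primitive integer vector whose slope is the $i$th convergent of $\alpha$, and let $r_i=v_i(1)$. For fixed $i$, write $w_j=v_{i-1}+jv_i$. Let $I_i$ be the open interval between the slopes of $v_i$ and $w_1$. We use the following standard facts [17, Ch. 3].

- The intervals $I_i$ decrease to $\alpha$, and $|I_i|=1/(r_i(r_i+r_{i-1}))$.
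- With $k=k_{i+1}$, the endpoints of $I_{i+1}$ are the slopes of $w_k$ and $w_{k+1}$.
- Each pair $v_i,w_j$ is a basis of $\mathbb Z^2$. So the lattice points strictly between their rays are their combinations with positive integer coefficients.

By Lemma 2, $\ln\tau(z)\sim V(1,\alpha)\,z(1)$ as $z\to\infty$ with slope tending to $\alpha$. Hence, for every $\epsilon>0$ and all large $i$, backlogs $z,z'$ with slopes in the closure of $I_i$ satisfy
$$z'(1)\ge(1+\epsilon)z(1)\quad\Longrightarrow\quad\tau(z)<\tau(z').\tag{5}$$

A backlog with slope in $I_i$ has first coordinate at least $2r_i+r_{i-1}\ge\frac32(r_i+r_{i-1})$. By (5), both $v_i$ and $w_1$ appear before any such backlog. So for every large $i$ there is a first time $T_i$ at which the posterior interval is exactly $I_i$, and
$$\ln\ln T_i=\ln r_i+O(1).\tag{6}$$

Call $[T_i,T_{i+1})$ stage $i$, and put $k=k_{i+1}$. Every mistake at least halves the interval, so the stage contains at most $\log_2(|I_i|/|I_{i+1}|)\le2\log_2(k+1)$ mistakes.

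Fix a cutoff $k^*$. We claim that if $k\le k^*$ and $i$ is large, the stage contains exactly one mistake. Suppose the current endpoints are $w_{j-1}$ and $v_i$, with $2\le j\le k+1$. Every interior lattice point other than $w_j$ has first coordinate at least
$$w_j(1)+r_i\ge\Big(1+\frac1{k^*+2}\Big)w_j(1).$$
By (5), the next cut is at $w_j$. The piece adjacent to $v_i$ has length $1/(w_j(1)r_i)$, which exceeds the length $1/(w_j(1)w_{j-1}(1))$ of the other piece. The longer piece contains $\alpha$ for $j\le k$ and does not for $j=k+1$. This proves the claim.

For almost every $\alpha$, the ergodic theorem for the Gauss map shows that the averages of $\ln(k_i+1)\mathbf 1\{k_i>k^*\}$ have a limit that tends to zero as $k^*\to\infty$. So the number of mistakes before $T_i$ is $(1+o(1))i$. Lévy's theorem states that $(\ln r_i)/i\to\pi^2/(12\ln2)$ for almost every $\alpha$ [17, Ch. 3]. With (6), this gives the limit. The statement about other learners follows from Lemma 3. ∎

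### 3.2. A Bound for Many Queues

For general $n$ we replace continued fractions by counts of lattice points near the walls. For $\delta\in\Delta$, let $H_\delta=\{y:\langle\delta,By\rangle=0\}$ and decompose
$$x=y+m\frac{B\delta}{|B\delta|^2},\qquad y\in H_\delta,\quad m=\langle\delta,Bx\rangle.$$
Normalize Lebesgue measure on $H_\delta$ so that $dx=dy\,dm$. A *pair* is a tuple $(\delta,x)$ with $\delta\in\Delta$ and $x\in\mathbb Z^n$ primitive. We write $(y,m)$ for its coordinates.

The number of directions in $\Delta$ can be exponential in $n$. The next lemma shows that their contributions are uncorrelated, which keeps $|\mathcal S|$ out of our bounds.

**Lemma 4.** *Fix $Q>1$ and put $R_k=Q^{k/n}$. For almost every $B$, the following holds simultaneously for all compactly supported Riemann integrable functions $f_\delta$ on $H_\delta\times\mathbb R$. Let*
$$X_k=\sum_{(\delta,x)}f_\delta(y/R_k,\,R_k^{n-1}m),\qquad \bar X=\frac1{\zeta(n)}\sum_\delta\int f_\delta.$$
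*Then the Cesàro averages of $X_k$ converge to $\bar X$, and those of $(X_k-\bar X)^2$ converge to a limit that is at most $4\sum_\delta\int f_\delta^2$.*

*Proof.* For bounded, compactly supported $f$ on $\mathbb R^n$, let $\hat f(\Lambda)$ be the sum of $f$ over the primitive vectors of a unimodular lattice $\Lambda$. Under Haar measure, $\hat f$ has mean $\zeta(n)^{-1}\int f$ and variance at most $4\int f^2$. The mean is Siegel's formula. The variance bound follows from Rogers' formula for $n\ge3$ and from [18, Theorem 1] for $n=2$. All three formulas are stated in [18].

The matrix $a=\operatorname{diag}(R_1^{-1},\dots,R_1^{-1},R_1^{n-1})$ acts on unimodular lattices as a mixing transformation [19]. So $a\times a$ is ergodic.

Draw $B$ from a law equivalent to Lebesgue measure, and draw independent $c_\delta$ uniformly from $[1,2]$. Form $g_\delta\in SL_n(\mathbb R)$ with last row $c_\delta(B\delta)^\top$ and independent Gaussian other rows, dividing the first row by the determinant.

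For $\delta\ne\delta'$, the linear map $B\mapsto(B\delta,B\delta')$ on symmetric matrices has as its image the hyperplane $\{(w,w'):\langle\delta',w\rangle=\langle\delta,w'\rangle\}$. Varying $c_\delta$ supplies the missing direction whenever $\langle\delta',B\delta\rangle\ne0$. So $(c_\delta B\delta,c_{\delta'}B\delta')$ has a density, and the law of $(g_\delta,g_{\delta'})$ is absolutely continuous with respect to product Haar measure.

Consider the countable family of rational step functions on rational boxes. Apply Birkhoff's theorem to their transforms and to products of two transforms, along the orbits $a^kg_\delta\mathbb Z^n$ taken singly and in pairs. For almost every $B$ we can then fix the $g_\delta$ so that all these averages converge to their Haar integrals. Covariances between different directions vanish. The conclusion therefore holds for sums $\sum_\delta\hat f_\delta(a^kg_\delta\mathbb Z^n)$ built from step functions.

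Finally, the linear map taking $(y/R_k,R_k^{n-1}m)$ to $a^kg_\delta x$ preserves volume. It converges as $k\to\infty$, because its only varying block is a shear of size $O(R_k^{-n})$. For any $\epsilon>0$, the given $f_\delta$ in these coordinates is thus eventually trapped between two fixed step functions whose difference has $L^1$ and $L^2$ norms below $\epsilon$. By the step function case, the resulting error in $X_k$ has Cesàro mean square $O(\epsilon^2)$. Let $\epsilon\to0$. ∎

**Theorem 2.** *Let $A=2^{16}q^3$. For almost every $B$, almost surely,*
$$\frac{nq}{64\ln A}\le\liminf_{T\to\infty}\frac{M_T^*}{\ln\ln T}\le\limsup_{T\to\infty}\frac{M_T^*}{\ln\ln T}\le\frac{n(p-1)}{\ln2}.$$
*The lower bound holds for each learner, almost surely for almost every $B$.*

Since $n^2/4\le q\le n^2$, the left side is at least $cn^3/\ln n$ for an absolute $c>0$. The right side is at most $n^3$.

*Proof.* **Upper bound.** Fix a nonzero $\delta\in\mathcal S-\mathcal S$. Within a bounded set of matrices, those with $|\langle\delta,Bx\rangle|\le\eta$ have measure $O(\eta/|x|)$. By Borel–Cantelli, for almost every $B$ and each $\epsilon>0$,
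$$|\langle\delta,Bx\rangle|\ge c|x|^{1-n-\epsilon}\qquad\text{for all nonzero }x\in\mathbb Z^n.$$
Lemma 2 gives $\max_{t<T}|x_t|=O(\ln T)$. So for large $T$,
$$\mathcal V_T\supset\{B':|B'-B|\le c(\ln T)^{-n-\epsilon}\}.\tag{7}$$
Since $\mathcal V_T$ is a cone, $\nu_0(\mathcal V_T)\ge c(\ln T)^{-(n+\epsilon)(p-1)}$. Every mistake at least halves $\nu_0(\mathcal V_t)$, which proves the upper bound.

**Lower bound.** We divide time into epochs. In most epochs the posterior mass falls sharply although few decisions are in doubt, and a counting argument then forces many mistakes.

Cover $\mathcal B$ by countably many open balls $U\subset\mathcal B$, each so small that $|E\delta|\le|B\delta|/2$ whenever $B,B+E\in U$ and $\delta\in\Delta$. By Lemma 3, it suffices to bound $M_T^\nu$ for $\nu$ uniform on one such ball. Put
$$Q=A^2,\qquad R_k=Q^{k/n},\qquad T_k=\lceil e^{R_k}\rceil,\qquad \mathcal U_k=\mathcal V_{T_k}\cap U.$$
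Epoch $k$ is $[T_k,T_{k+1})$. In Steps 1–4, we fix a generic $B\in U$ and an arrival sequence for which the conclusions of Lemmas 2 and 4 hold, and we take $k$ large.

*Step 1: coordinates.* Let $W_\delta\subset H_\delta$ be the union of the walls whose edges are parallel to $\delta$. In the disjoint union of the $H_\delta$, let $\Omega$ consist of the sets $\{y\in W_\delta\cap(0,\infty)^n:V(y)<1\}$. By Lemma 1(a,c), the functions $(\delta,y)\mapsto\langle\delta,Ey\rangle$, with $E$ symmetric, form a $q$-dimensional subspace of $L^1(\Omega)$.

Lewis's theorem [20] states that every $q$-dimensional subspace of $L^1$ has a basis $\ell=(\ell_1,\dots,\ell_q)$ for which $F=|\ell|$ satisfies
$$\int_\Omega F=1,\qquad\int_\Omega\frac{\ell\ell^\top}{F}=\frac1qI.\tag{8}$$
Extend $\ell$ linearly to each $H_\delta$, and note that $F(y)>0$ for $y\neq0$. Write $\langle\delta,Ey\rangle=\theta(E)\cdot\ell(y)$. The map $\theta$ is linear and onto $\mathbb R^q$, with kernel $\mathcal N_B$. For $B+E\in U$,
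$$\langle\delta,(B+E)x\rangle=\beta m+\theta(E)\cdot\ell(y),\qquad \beta=1+\frac{\langle E\delta,B\delta\rangle}{|B\delta|^2}\in[\tfrac12,\tfrac32].\tag{9}$$

Let
$$K=\{x\in(0,\infty)^n:V(x)\le1\}\cup\{x\in\partial\mathbb R_+^n:|x|\le1/c_0\}.$$
This set is compact and star-shaped about $0$, and $K\cap W_\delta$ differs from the $\delta$-part of $\Omega$ by a null set. We can therefore choose finite unions of closed boxes $\Omega^-\subset\Omega\subset\Omega^+$ with three properties:

- The $\delta$-part of $\Omega^+$ is a neighborhood of $K\cap W_\delta$ in $H_\delta$.
- The $\delta$-part of $\Omega^-$ lies in the relative interiors of walls and avoids every $H_{\delta'}$ with $\delta'\ne\delta$.
- $\int_{\Omega^+\setminus\Omega^-}F\le1/(64A^3)$.

For $\Gamma$ equal to $\Omega^+$, $\Omega^-$ or their difference, let $N_k(\Gamma,L)$ count the pairs with $y\in R_k\Gamma$ and $|m|\le LQ^{-k}F(y)$. By Lemma 4,
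$$\text{the Cesàro limit of }N_k(\Gamma,L)\text{ is }\frac{2L}{\zeta(n)}\int_\Gamma F.\tag{10}$$

*Step 2: disagreements are counted.* Fix $L$. Suppose that $B+E\in U$ has $|\theta(E)|\le LQ^{-k}$ and disagrees with $B$ at a backlog visited before $T_k$. We claim that the primitive vector $x$ on the ray of that backlog belongs to a pair counted by $N_k(\Omega^+,2L)$.

Lemma 1(b) and (9) give an outer edge $[s,s']$, of direction $\delta$, with $s=\mu(x;B)$ and $|m|\le2LQ^{-k}F(y)$. Consider any sequence of such examples with $k\to\infty$ and a fixed edge. By Lemma 2 and the star shape of $K$, the points $x/R_k$ are bounded and all their limit points lie in $K$. At a limit point, $s$ is a maximizer and ties with $s'$, so the point lies in $K\cap W_\delta$. The points $y/R_k$ have the same limit points. Hence $y/R_k\in\Omega^+$ for large $k$, as claimed.

*Step 3: the posterior is usually narrow.* Call $k$ *narrow* if $|\theta(E)|\le AQ^{-k}$ for all $B+E\in\mathcal U_k$. We show that the other indices have upper density at most $1/16$.

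Put $L=2^{12}q^2$ and $Z=2L/\zeta(n)\ge L$. To each pair counted by $N_k(\Omega^-,L)$, attach the unit vector $g=\operatorname{sign}(m)\,\ell(y)/F(y)$. Define
$$G_1=\sum g,\qquad G_2=\sum gg^\top,\qquad \bar G=Z\int_{\Omega^-}\frac{\ell\ell^\top}F.$$
By (8), $\frac{3Z}{4q}I\preceq\bar G\preceq\frac ZqI$. Lemma 4, applied entry by entry, shows that
$$Y_k=|G_1|^2+|G_2-\bar G|^2$$
has a Cesàro limit of at most $16L$. By Markov's inequality, $Y_k\le(Z/(4q))^2$ outside a set of upper density $256q^2/L=1/16$. When this inequality holds,
$$G_2\succeq\frac Z{2q}I,\qquad|G_1|\le\frac Z{4q},\qquad N_k(\Omega^-,L)=\operatorname{tr}G_2\le2Z.$$

Each counted $x$ is within $o(1)$ of $R_k\Omega^-$. By Lemma 2, it is visited before $T_k$. By Lemma 1(a), the expert's decision there is the endpoint of the corresponding edge that the sign of $m$ selects. Any $B+E\in\mathcal U_k$ makes the same decision. Writing $\theta=\theta(E)$ and $\eta=2LQ^{-k}$, we obtain $\theta\cdot g\ge-\eta$ from (9). Thus
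$$(\theta\cdot g+\eta)(|\theta|-\theta\cdot g)\ge0.$$
If $|\theta|>\eta$, summing over the pairs gives
$$\frac Z{2q}|\theta|^2\le\theta^\top G_2\theta\le\frac Z{4q}|\theta|^2+2Z\eta|\theta|.$$
In either case $|\theta|\le8q\eta=AQ^{-k}$, so $k$ is narrow.

*Step 4: good epochs.* Call epoch $k$ *good* if $k$ and $k+1$ are narrow and
$$N_k(\Omega^+,\tfrac1{64})=0,\qquad N_{k+1}(\Omega^+,2A^3)\le128A^3,\qquad N_{k+1}(\Omega^+\setminus\Omega^-,2A^3)=0.\tag{11}$$
Since $\int_{\Omega^+}F\le2$, (10) and Markov's inequality show that each condition in (11) fails with upper density at most $1/16$. Good epochs therefore have lower density at least $11/16$.

Call a slot *doubtful* if more than one decision has positive posterior probability. A good epoch has two properties:

- **(P1)** $\nu(\mathcal U_{k+1})\le A^{-q/2}\nu(\mathcal U_k)$.
- **(P2)** It has at most $128A^3$ doubtful slots, and in each of them exactly two decisions have positive probability.

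For (P1), Step 2 and the first condition in (11) show that $\mathcal U_k$ contains every $B+E\in U$ with $|\theta(E)|\le Q^{-k}/128$. On $\mathcal U_{k+1}$, narrowness gives $|\theta(E)|\le Q^{-k}/A$. By Fubini's theorem, $\nu\{B+E:|\theta(E)|\le r\}\sim c\,r^q$ as $r\to0$. So the ratio of the two masses is at most $2(128/A)^q\le A^{-q/2}$.

For (P2), every matrix in $\mathcal U_k$ has $|\theta(E)|\le A^3Q^{-(k+1)}$. By Step 2, each doubtful slot supplies a pair $(\delta,x)$ counted by $N_{k+1}(\Omega^+,2A^3)$. A ray can be doubtful only once, which bounds the number of doubtful slots.

By the last condition in (11), this pair has $y\in R_{k+1}\Omega^-$. So $x$ is at distance at least $cR_{k+1}$ from every other $H_{\delta'}$. By (9), the sign of $\langle\delta',B'x\rangle$ is constant over $B'\in\mathcal U_k$ for each $\delta'\ne\delta$. By Lemma 1(b), the decision of a generic $B'\in\mathcal U_k$ is then determined by the one remaining sign. This proves (P2).

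*Step 5: counting records.* Now fix only the arrival sequence, and draw $B$ from $\nu$. Call an epoch *cheap* if it satisfies (P1) and (P2) and contains at most $q/16$ mistakes. This is determined by the record of decisions up to the end of the epoch.

Condition on the record before $T_k$. A cheap continuation of positive probability is determined by the ordinal numbers of those doubtful slots in which the algorithm errs. Indeed, we can replay the algorithm, taking the other possible decision at those slots and its own prediction elsewhere. So there are at most $(128A^3+1)^{q/16}\le A^{q/4}$ cheap continuations.

By (P1), each has conditional probability at most $A^{-q/2}$. The epoch is thus cheap with conditional probability at most $A^{-q/4}\le1/16$. By Lévy's extension of the Borel–Cantelli lemmas, cheap epochs almost surely have upper density at most $1/16$.

By Fubini's theorem, this conclusion and Step 4 hold together almost surely, for $\nu$-almost every $B$. Epochs that are good and not cheap have lower density above $1/2$, and each contains more than $q/16$ mistakes. The number of epochs completed by time $T$ is $(1+o(1))\,n\ln\ln T/(2\ln A)$. The lower bound follows. ∎

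### 3.3. An Identification Bound

All matrices in $\mathcal V_T$ give the observations the same likelihood. The diameter of $\mathcal V_T$, once the scale is fixed, therefore measures how well the data determine the expert.

**Theorem 3.** *Suppose that $P$ is not a simplex. For almost every $B$, almost surely,*
$$\operatorname{diam}\{B'\in\mathcal V_T:\operatorname{tr}B'=\operatorname{tr}B\}=(\ln T)^{-n+o(1)}.$$

*Proof.* The lower bound follows from (7). For the upper bound, recall from Step 3 that the Cesàro averages of $Y_k$ converge to a limit below $(Z/(4q))^2$. For each $\epsilon\in(0,1)$, the averages over the windows $[(1-\epsilon)k,k]$ have the same limit. So every sufficiently late window contains a narrow index.

It follows that $|\theta(E)|\le(\ln T)^{-n+o(1)}$ whenever $B+E\in\mathcal V_T\cap U$. Here $\ker\theta=\mathbb RB$, so $|\theta(\cdot)|$ is a norm on symmetric matrices of trace zero. This bounds the part of the slice that lies in $U$. The slice is convex and contains the interior point $B$ of $U$, so for large $T$ the bound holds on all of it. ∎

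## 4. A Worked Demonstration

Take $\mathcal S=\{0,e_1,e_2\}$ and an expert who serves queue 2 exactly when $x(2)>\sqrt2\,x(1)$. Use a prior under which the slope is uniform, and suppose that the posterior interval is $(4/3,3/2)$. If the backlogs that cut the interval appear in order of size, as they eventually do by (5), the next four cuts are as follows.

| Backlog | Prediction | Expert | New interval |
|---|---|---|---|
| $(5,7)$ | queue 1 | queue 1 | $(7/5,\ 3/2)$ |
| $(7,10)$ | queue 1 | queue 2 | $(7/5,\ 10/7)$ |
| $(12,17)$ | queue 2 | queue 2 | $(7/5,\ 17/12)$ |
| $(17,24)$ | queue 2 | queue 1 | $(24/17,\ 17/12)$ |

There is one mistake per digit of $\sqrt2=[1;2,2,\dots]$. Its denominators grow like $(1+\sqrt2)^i$, so the proof of Theorem 1 gives $M_T^\nu\sim\ln\ln T/\ln(1+\sqrt2)$ for this particular expert. For typical slopes, Lévy's constant replaces $\ln(1+\sqrt2)$. The load enters only through $V(1,\alpha)$, which is absorbed into the $O(1)$ term in (6).

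## 5. Extensions

For two queues sharing a server, the policy depends on $B$ only through one slope, and every positive slope also arises from a diagonal matrix. Theorem 1 therefore holds for almost every weighted longest-queue-first expert as well.

A learner may also report its posterior probabilities and be charged logarithmic loss. With the prior $\nu_0$, its total loss telescopes to $-\ln\nu_0(\mathcal V_T)$. If $P$ is not a simplex, (7) and Theorem 3 show that this is $(n(p-1)+o(1))\ln\ln T$. So the leading coefficient of this learner's logarithmic loss is exact for every $n$.

## 6. Conclusions and Future Work

Under stable light-tailed traffic, a typical projective cone scheduler forces $\Theta(\ln\ln T)$ mistakes on every learner, and the majority rule is asymptotically optimal. The same slow exploration that makes mistakes rare makes identification expensive. When $P$ is not a simplex, determining the matrix up to scale with accuracy $\epsilon$ takes $\exp(\epsilon^{-1/n+o(1)})$ slots.

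We have not closed the factor $\ln n$ in Theorem 2 or shown that a limit exists in general. Our results are asymptotic for a fixed system, and we have not addressed the cost of computing the majority vote. The exact constants at critical load and in overload also remain open. The numerical example in [1] is overloaded, so it belongs to the latter case.
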